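\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\htau{\hat\tau}
\def\ttop{\hat\tau^{\textnormal{top}}}
\def\ttom{\hat\tau^{\textnormal{tom}}}
\def\btop{\hat\beta^{\textnormal{top}}}
\def\bopt{\beta^{\textnormal{opt}}}
\def\tx{\tilde x}
\def\hmu{\hat\mu}
\def\cK{\mathcal K}
\def\cN{\mathcal N}
\def\cI{\mathcal I}
\def\ssum{\sum\nolimits_{*}}
\def\var{\operatorname{var}}
\def\cov{\operatorname{cov}}
\def\tr{\operatorname{tr}}
\def\cl{\operatorname{cl}}

\begin{document}

\title{\bf Tyranny-of-the-minority regression adjustment without overlap or covariate conditions: a sharp Berry--Esseen bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
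\maketitle

\begin{abstract}
\cite{LL} proved that tyranny-of-the-minority (ToM) regression adjustment is asymptotically normal and optimal among linear adjustments in stratified randomized experiments. Their theorem requires a fixed number of covariates, no extreme covariate values, propensity scores bounded away from zero and one, and at least two units in each arm of each stratum. We remove these four requirements and obtain a rate. We add outcome-free weights to the ToM regression whenever its Gram matrix is too small. For every stratified design and every covariate matrix, the resulting estimator satisfies a Berry--Esseen bound with the optimal variance, and the bound involves the outcomes only through their residuals. With $k$ covariates, bounded residuals, a common propensity score and $n_1$ units in the minority arm, its order is $k/\sqrt{n_1}$. The same bound controls the undercoverage of Wald-type intervals. A lower bound for balanced designs shows that no estimator improves it by more than a constant factor. For fixed $k$, a Lindeberg condition on the residuals is the only assumption needed. The added weights vanish with probability tending to one under the conditions of Lu and Liu, whereas without those conditions the original estimator can be inconsistent.
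\end{abstract}

\section{Introduction}

Randomization justifies causal inference without a model for the outcomes, and baseline covariates can make that inference more precise. They may enter the design, through stratification, or the analysis, through regression. \cite{Freedman} showed that the usual analysis of covariance can lose precision. \cite{Lin} gave two remedies for completely randomized experiments: interacting the covariates with the treatment, and a weighted regression that he called tyranny of the minority (ToM). For stratified experiments, \cite{LY} guaranteed an efficiency gain when the propensity scores are equal. \citet[Theorem 4]{LL} allowed unequal propensity scores and proved that a stratified ToM estimator has the same normal limit as the best linearly adjusted estimator.

That theorem has no rate, and its assumptions exclude several common situations. The propensity scores must stay away from zero and one, although ToM is intended for unbalanced designs. All leverage scores must tend to zero, which fails for indicators of rare traits. The number of covariates $k$ must be fixed, and strata with a single treated or control unit, including matched pairs, are not allowed.

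Later work has relaxed some of these restrictions. For complete randomization of $n$ units, \cite{LD}, \cite{CMO} and \cite{SongA} let $k$ grow under leverage conditions. \cite{LYW} dispensed with leverage conditions and reached the optimal variance for $k=o(n)$. They assume a nondegenerate limiting treated fraction and impose tail conditions on the unadjusted outcomes as well as on the residuals. \cite{ZLY} covered general strata with sparse high-dimensional adjustment. For pairs, \cite{Fogarty} studied regression adjustment, and \cite{CF} recently allowed arbitrary leverages with fixed $k$. These results are asymptotic. Among finite-sample results, \cite{SongB} gave concentration bounds for Lin's estimator in terms of population quantities, and \cite{TYD} proved a Berry--Esseen bound for stratified \emph{linear} permutation statistics. The latter covers adjustment by a known coefficient, but not by an estimated one.

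We prove a Berry--Esseen bound for a feasible estimator under every stratified design, with no condition on the covariates or the propensity scores. The estimator is ToM with a minimal top-up of the regression weights. To our knowledge, this is the first Berry--Esseen bound of optimal order for design-based regression adjustment with an estimated coefficient. It also appears to be the first result that attains the optimal variance under a Lindeberg condition on the residuals alone. The proof has two main parts. The first shows that the expected total top-up is $O(k)$ for all covariates and designs. The second is a normal approximation for nonlinear statistics under stratified randomization, analogous to that of \cite{CS} for independent variables.

Section~2 describes how ToM regression can fail and defines the topped-up estimator. Section~3 gives the main theorem, confidence intervals and the lower bound. Section~4 returns to the original ToM estimator, and Section~5 concludes. All proofs are in the Supplementary Material.

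\section{ToM regression adjustment in general stratified experiments}

\subsection{Notation and framework}

Units $i=1,\ldots,n$ are divided into strata $\cI_1,\ldots,\cI_H$ of sizes $n_1^{\rm s},\ldots,n_H^{\rm s}$; we write $n_h$ for the size of a generic stratum $h$. Independently across strata, a simple random sample of $n_{h1}$ units is treated and the other $n_{h0}$ units are controls, where $n_{h1},n_{h0}\ge1$. A stratum is \emph{coarse} if $n_{h1},n_{h0}\ge2$, and \emph{fine} otherwise. Let $n_1$ and $n_0$ be the total sizes of the two arms, and put
\[
p_{hz}=n_{hz}/n_h,\qquad v_h=(p_{h1}p_{h0})^{-1}.
\]
For $i\in\cI_h$ we also write $v_i$ for $v_h$. The potential outcomes $Y_i(1),Y_i(0)$ and the covariates $x_i\in\mathbb R^k$, $k\ge1$, are fixed. Only the treatment indicators $Z=(Z_1,\ldots,Z_n)$ are random, and we observe $Y_i=Y_i(Z_i)$. Let $\tau_h$ be the mean of $Y_i(1)-Y_i(0)$ in stratum $h$. The estimand is $\tau=\sum_hn_h\tau_h/n$.

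For $b\in\mathbb R^k$, let $\htau_h(b)$ be the difference in means of $Y_i-x_i^\top b$ in stratum $h$. The linearly adjusted estimators are
\[
\htau(b)=n^{-1}\sum_hn_h\htau_h(b)=\htau(0)-b^\top\htau_x .
\]
Let $S^2_{hx}$ and $S^2_{h\tau}$ be the within-stratum variances of the covariates and the unit effects, with divisor $n_h-1$, and define
\[
V=n^2\cov(\htau_x)=\sum_hn_hv_hS^2_{hx}.
\]
After deleting redundant covariates, $V$ is nonsingular. Let $\bopt$ minimize $\var\{\htau(b)\}$, and let $\sigma^2=n^2\var\{\htau(\bopt)\}$. We assume $\sigma>0$. We assess an estimator $\tilde\tau$ by
\[
\cK(\tilde\tau)=\sup_{t\in\mathbb R}\big|P\{n(\tilde\tau-\tau)\le t\sigma\}-\Phi(t)\big|,
\]
where $\Phi$ is the standard normal distribution function. Thus $\cK(\tilde\tau)\to0$ says that $\tilde\tau$ is asymptotically normal and optimal among linear adjustments.

The letter $C$ denotes a universal constant that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $t_+=\max(t,0)$, and $A\succeq B$ if $A-B$ is positive semidefinite.

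\subsection{ToM regression and its limits}

Let $s^2_{hz}(b)$ be the sample variance of $Y_i-x_i^\top b$ in arm $z$ of stratum $h$, and define
\begin{equation}\label{eq:Q}
\hat Q(b)=\sum_{h\ \rm coarse}n_h^2\left\{\frac{s^2_{h1}(b)}{n_{h1}}+\frac{s^2_{h0}(b)}{n_{h0}}\right\}+\sum_{h\ \rm fine}n_h^2\,\htau_h(b)^2 .
\end{equation}
Neyman's variance formula gives
\begin{equation}\label{eq:EQ}
E\hat Q(b)=n^2\var\{\htau(b)\}+\sum_{h\ \rm coarse}n_hS^2_{h\tau}+\sum_{h\ \rm fine}n_h^2\tau_h^2 .
\end{equation}
Hence $\bopt$ minimizes $E\hat Q$. Write the quadratic part of $\hat Q(b)$ as $b^\top Gb$. The Gram matrix $G$ depends only on the covariates and $Z$, and $EG=V$.

When all strata are coarse, the ToM estimator is $\ttom=\htau(\hat\beta)$, where $\hat\beta$ is any minimizer of $\hat Q$. Indeed, $\hat Q$ is the weighted residual sum of squares of \cite{LL} after the stratum-by-arm intercepts have been profiled out. The matrix $G$ can be much smaller than $V$ with nonvanishing probability, and the estimator can then fail even when the data are bounded.

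\begin{proposition}\label{prop:fail}
Each of the following occurs along a sequence of experiments with $k=1$, covariates and potential outcomes in $[-1,1]$, $\bopt=0$, a common propensity score $p\le1/2$, and $\sigma^2\asymp n/p$.
\begin{itemize}
\item[(i)] $H=1$, $p=1/2$, and Lin's with-interaction estimator is inconsistent.
\item[(ii)] $H=1$, $n_1$ is any given sequence with $n_1\to\infty$ and $n_1=o(n^{2/3})$, and $\liminf\cK(\ttom)\ge e^{-1}$. If $n_1=O(n^{1/2})$, then $\ttom$ is inconsistent.
\item[(iii)] All strata have size four, $p=1/2$, and $\ttom$ is inconsistent.
\end{itemize}
\end{proposition}

\subsection{Topped-up ToM regression}

Let $\tx_i$ and $\tilde Y_i$ be $x_i$ and $Y_i$ minus their stratum means, with both arms pooled. Let $d=(d_1,\ldots,d_n)$ solve the semidefinite program
\begin{equation}\label{eq:sdp}
\min\ \sum_id_i\quad\text{subject to}\quad 0\le d_i\le\frac2{v_i},\qquad G+\sum_id_iv_i^2\tx_i\tx_i^\top\succeq\frac V2,
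\end{equation}
with ties broken by any fixed rule. The choice $d_i=2/v_i$ is feasible because $2(n_h-1)\ge n_h$. The \emph{topped-up ToM estimator} is $\ttop=\htau(\btop)$, where $\btop$ is the unique minimizer of
\begin{equation}\label{eq:loss}
\hat Q(b)+\sum_id_iv_i^2(\tilde Y_i-\tx_i^\top b)^2 .
\end{equation}

This is a weighted least squares fit, and its weights do not use the outcomes. Like ToM, $\ttop$ is linear in the outcomes and is unchanged when $x_i^\top b$ and stratum constants are added to them. If $G\succeq V/2$, then $d=0$ and the ToM fit is left as it is.

The weight $v_i^2$ is comparable to the ToM weight of one minority unit. The next result therefore says that the top-up is worth $O(k)$ such units on average.

\begin{proposition}\label{prop:topup}
For every stratified design and all covariates, $E\sum_id_i\le864k$.
\end{proposition}

Reweighting a few rows to make uniform sampling reliable is an idea from randomized linear algebra \citep{Cohen}. There, rows are downweighted to reduce their leverage. Here, weight is added after the assignment has been observed.

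\section{Normal approximation and inference}

\subsection{The Berry--Esseen bound}

Fix any constants $c_1,\ldots,c_H$; they are used only in the analysis. For $i\in\cI_h$, define
\begin{equation}\label{eq:res}
e_i(z)=Y_i(z)-x_i^\top\bopt-c_h,\qquad \rho_i=\max\{|e_i(1)|,|e_i(0)|\}.
\end{equation}
Set
\begin{equation}\label{eq:eta}
\Lambda^2=\min_{M\ge0}\Big\{kM^2+\sum_iv_i^{-1}(v_i\rho_i-M)_+^2\Big\},\qquad \eta=\frac{k^{1/2}\Lambda}{\sigma}.
\end{equation}
Taking $M=\max_iv_i\rho_i$ gives the simpler bound
\begin{equation}\label{eq:simple}
\eta\le k\max_iv_i\rho_i/\sigma .
\end{equation}

\begin{theorem}\label{thm:main}
For every stratified design, all covariates and all potential outcomes with $\sigma>0$,
\[
\cK(\ttop)\le C\eta .
\]
Moreover,
\[
E\{(\btop-\bopt)^\top V(\btop-\bopt)\}\le C\Lambda^2,\qquad
\frac n\sigma\,E|\ttop-\htau(\bopt)|\le C\eta .
\]
\end{theorem}

For example, suppose that all propensity scores equal $p\le1/2$, the residuals are bounded, and $\sigma^2\asymp n/p$. Then \eqref{eq:simple} gives
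\[
\cK(\ttop)=O(k/\sqrt{n_1}),
\]
uniformly over the covariates, the stratum sizes and $p$. In all three cases of Proposition~\ref{prop:fail}, the error of $\ttop$ is thus $O(n_1^{-1/2})$. Without boundedness we obtain the following central limit theorem.

\begin{corollary}\label{cor:lind}
Consider any sequence of stratified experiments with bounded $k$. If
\begin{equation}\label{eq:lind}
\sigma^{-2}\sum_iv_i\rho_i^2\,1(v_i\rho_i>\varepsilon\sigma)\to0\quad\text{for every }\varepsilon>0,
\end{equation}
then $\eta\to0$, so $\ttop$ is asymptotically normal and optimal among linear adjustments.
\end{corollary}

\begin{remark}
Let $H=1$, $\min(n_1,n_0)\to\infty$ and $Y_i(1)=Y_i(0)$, and choose $c_1$ to center the residuals. Then \eqref{eq:lind} is the condition that \cite{Hajek} proved necessary and sufficient for $\cK\{\htau(\bopt)\}\to0$. In this setting, with bounded $k$, the feasible estimator is asymptotically normal whenever the infeasible optimal one is.
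\end{remark}

\subsection{Variance estimation}

Let $\hat\sigma^2=\hat Q(\btop)$ and $\bar\sigma^2=\min_bE\hat Q(b)$. By \eqref{eq:EQ}, $\bar\sigma\ge\sigma$. When all strata are coarse, $\bar\sigma^2/n^2$ is the target of the $\textnormal{HC}_2$ estimator in \citet[Theorem 5]{LL}.

\begin{theorem}\label{thm:var}
If $\eta\le1$, then $E|\hat\sigma^2/\bar\sigma^2-1|\le C\eta$. For every $q\ge0$ and either choice of sign,
\[
P\{\pm n(\ttop-\tau)>q\hat\sigma\}\le1-\Phi(q)+C(1+q)\eta .
\]
\end{theorem}

The interval $\ttop\pm q\hat\sigma/n$ therefore has coverage at least $2\Phi(q)-1-C(1+q)\eta$.

\begin{remark}\label{rem:shift}
The quantity $\rho_i$ includes the treatment effect. To remove the effect's mean, compute the estimators $\ttop_t$ and $\hat\sigma_t$ from the outcomes $Y_i-tZ_i$, and report $\{t:n|\ttop_t|\le q\hat\sigma_t\}$. This set is defined by a quadratic inequality in $t$, since $d$ does not depend on $t$. Theorem~\ref{thm:var} at $t=\tau$ bounds its undercoverage, with $Y_i(z)-z\tau$ in place of $Y_i(z)$ in \eqref{eq:res}. It also replaces $\tau_h$ by $\tau_h-\tau$ in \eqref{eq:EQ}.
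\end{remark}

\subsection{Optimality of the bound}

One might hope to reduce the factor $k$ in \eqref{eq:simple} by bias correction or cross-fitting. The next theorem rules this out.

\begin{theorem}\label{thm:lower}
Let $H=1$, let $n\ge4$ be even, and let $n_1=n/2$ and $1\le k\le n/2$. There are covariates and a family of potential outcomes, each with $\max_i\rho_i\le1$, $n\le\sigma^2\le4n$ and $\eta\le4k/\sqrt n$, such that every estimator $\tilde\tau$ satisfies
\[
\sup\cK(\tilde\tau)\ge\tfrac13\min(1,k/\sqrt n),
\]
where the supremum is over the family.
\end{theorem}

Given $k$ and $0<\varepsilon\le1$, take the smallest even $n\ge16k^2/\varepsilon^2$. Theorems~\ref{thm:main} and~\ref{thm:lower} then show that the minimax value of $\cK$, over all experiments with $k$ covariates and $\eta\le\varepsilon$, lies between $\varepsilon/13$ and $C\varepsilon$. In particular, under balanced complete randomization with bounded residuals and $\sigma^2\asymp n$, the optimal normal limit is attainable uniformly if and only if $k=o(\sqrt n)$. This is consistent with the range $k=o(n)$ of \cite{LYW}, who also restrict the unadjusted outcomes. Theorem~\ref{thm:main} allows the signal $x_i^\top\bopt$ to be arbitrarily large.

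\section{Consequences for the original ToM estimator}

In this section all strata are coarse. Let $\eta^\circ$ be defined as $\eta$, with arm-specific constants $c_{hz}$ allowed in \eqref{eq:res}. Let $\ell=\max_iv_i^2\tx_i^\top V^{-1}\tx_i$ be the maximal weighted leverage.

\begin{theorem}\label{thm:tom}
(i) $P(\ttop\ne\ttom)\le48k\ell$, and both $\cK(\ttom)$ and $\cK(\ttop)$ are at most $C(\eta^\circ+k\ell)$.

(ii) If $H=1$, then $\cK(\ttom)\le Cv\eta^\circ$ for all covariates, where $v=n^2/(n_1n_0)$.
\end{theorem}

Part (i) contains Theorem 4 of \cite{LL}. Under their Assumption 3, the quantities $k$, $v_h$ and $\bopt$ are bounded, $V/n$ has a nonsingular limit, and $\sigma^2/n$ has a positive limit. The within-stratum deviations of the covariates and potential outcomes are uniformly $o(\sqrt n)$. Choosing $c_{hz}$ to center the residuals therefore gives $\eta^\circ\to0$ and $\ell\to0$.

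Part (ii) strengthens their argument that ToM is more robust than the with-interaction regression. At a fixed treated fraction, ToM attains the rate $k/\sqrt n$ for bounded residuals and all covariates, while Lin's estimator can be inconsistent. Part (ii) also locates the limit of this robustness. For fixed $k$, bounded residuals, $p\le1/2$ and $\sigma^2\asymp n/p$, its bound is $O\{(np^3)^{-1/2}\}$. Thus ToM is valid for all covariates when $n_1/n^{2/3}\to\infty$. By Proposition~\ref{prop:fail}(ii), it can fail when $n_1/n^{2/3}\to0$. The topped-up estimator needs only $n_1\to\infty$.

\section{Discussion}

A top-up of the regression weights makes the optimality of ToM a finite-sample statement that holds for all stratified designs and covariates. The results also apply to stratified cluster randomization: as in \cite{LL}, one treats the clusters as units and uses scaled cluster totals.

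The constants have not been optimized, and we have not studied numerical performance. Our lower bound uses a balanced design. When $k\to\infty$ and the propensity scores tend to zero, another estimator might have a better joint dependence on the two. We have also not treated the survey experiments of \cite{LL}, where the covariates of unsampled units are unavailable for a top-up.

\newpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

Section~\ref{sec:A} proves a normal approximation for nonlinear statistics. Section~\ref{sec:B} proves the results on the topped-up estimator. Section~\ref{sec:C} proves the lower bound and the results on the original estimators.

\section{Normal approximation under stratified randomization}\label{sec:A}

\subsection{Preliminary results}

Let $F$ be a function of $Z$, and let $i<j$ lie in the same stratum. Write $F^{ij}$ for the value of $F$ after $Z_i$ and $Z_j$ are exchanged, and put
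\[
\nabla F=F-F^{ij},\qquad \ssum=\sum_h\frac1{n_h}\sum_{i<j\in\cI_h},\qquad
\cN(F)=E|F|+E\Big\{\ssum(\nabla F)_+^2\Big\}^{1/2}.
\]
The functional $\cN$ is subadditive and positively homogeneous. Each pair $(Z,Z^{ij})$ is exchangeable, so the operator $\mathcal LF=\ssum\nabla F$ satisfies
\begin{equation}\label{eq:parts}
E(F_1\,\mathcal LF_2)=\tfrac12E\ssum\nabla F_1\nabla F_2 .
\end{equation}
For a linear statistic $W=\sum_h\sum_{i\in\cI_h}(Z_i-p_{h1})a_i$, we have $\mathcal LW=W$ and
\begin{equation}\label{eq:linvar}
\var(W)=\sum_h\frac{n_h}{(n_h-1)v_h}\sum_{i\in\cI_h}(a_i-\bar a_h)^2\le2\sum_i\frac{a_i^2}{v_i},
\end{equation}
where $\bar a_h$ is the stratum mean. Let $\cl_s(w)=\max\{-s,\min(w,s)\}$.

\begin{lemma}\label{lem:poly}
Let $U$ be a vector of polynomials in $Z$ of degree at most two. Then
\[
E\ssum|\nabla U|^2\le4E|U-EU|^2,\qquad \cN(|U|)\le3(E|U|^2)^{1/2},\qquad \cN(|U|^2)\le5E|U|^2 .
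\]
\end{lemma}

\begin{proof}
We have $\mathcal L1=0$ and $\mathcal LZ_i=Z_i-p_{h1}$. For $i\ne j$, $\mathcal L(Z_iZ_j)$ equals $\lambda Z_iZ_j$ plus a polynomial of degree at most one. Here $\lambda=2$ if the units lie in different strata. If both lie in $\cI_h$, then $\lambda=2-2/n_h$, by the identity $Z_j\sum_{l\in\cI_h\setminus\{i,j\}}Z_l=(n_{h1}-1)Z_j-Z_iZ_j$. Thus the self-adjoint operator $\mathcal L$ preserves the polynomials of degree at most two, and its eigenvalues on them lie in $[0,2]$. With \eqref{eq:parts}, this proves the first bound. The other two follow from the Cauchy--Schwarz inequality, because $(\nabla|U|)_+\le|\nabla U|$ and $(\nabla|U|^2)_+\le2|U||\nabla U|$.
\end{proof}

\subsection{A bound for nonlinear statistics}

Step 2 below is the monotonicity argument of \cite{SZ}. Steps 3 and 4 adapt the randomized concentration inequality of \cite{CS} to exchangeable pairs. For fixed intervals, such a concentration argument appears in \cite{ChenFang}.

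\begin{lemma}\label{lem:BE}
Let $W$ be a linear statistic with $\var(W)=1$ and $\max_i|a_i|\le a$. If $R$ and $D$ are functions of $Z$ with $|R|\le D$, then
\[
\sup_t|P(W+R\le t)-\Phi(t)|\le C\{a+\cN(D)\}.
\]
\end{lemma}

\begin{proof}
Centering the $a_i$ within strata leaves $W$ unchanged and at most doubles $a$, so assume $\bar a_h=0$. Note that $|\nabla W|\le2a$.

\emph{Step 1.} Let $\Gamma=\frac12\ssum(\nabla W)^2$. By \eqref{eq:parts}, $E\Gamma=1$. With $W_h=\sum_{i\in\cI_h}Z_ia_i$, stratum $h$ contributes
\[
\frac12\sum_{i\in\cI_h}\{p_{h0}Z_i+p_{h1}(1-Z_i)\}a_i^2+\frac{W_h^2}{n_h}
\]
to $\Gamma$. By \eqref{eq:linvar}, the first term has variance at most $a^2\var(W_h)/2$. Since $|W_h|\le n_ha$, the second has variance at most $a^2\var(W_h)$. The strata are independent, so $\var(\Gamma)\le3a^2$.

\emph{Step 2.} Let $f$ be the bounded solution of $f'(w)-wf(w)=1(w\le t)-\Phi(t)$. Then $|f'|\le1$, and $g_1(w)=wf(w)$ is increasing with $|g_1|\le1$ \citep[Lemma 2.3]{CGS}. With $g_2(w)=1(w>t)$, the function $f'$ differs from $g_1-g_2$ by a constant. Hence
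\[
|\nabla f(W)-f'(W)\nabla W|\le2a\{|\nabla g_1(W)|+|\nabla g_2(W)|\}.
\]
Using \eqref{eq:parts} twice and $\nabla W\,\nabla g_l(W)\ge0$, we obtain
\[
|P(W\le t)-\Phi(t)|\le E|1-\Gamma|+2a\sum_{l=1}^2E\{Wg_l(W)\}\le6a .
\]
It remains to bound $P(|W-t|\le D)$.

\emph{Step 3.} Let $D_0=\min(D,1)\min\{1,(3-\Gamma)_+\}$. Then
\[
P(D_0\ne D)\le ED+E|\Gamma-1|\le ED+2a .
\]
Also $(\nabla D_0)_+\le(\nabla D)_++|\nabla\Gamma|$, and $(\nabla D_0)_+=0$ when $\Gamma\ge3$. By exchangeability, the Cauchy--Schwarz inequality and Lemma~\ref{lem:poly} applied to $\Gamma$,
\[
\theta:=\tfrac12E\ssum|\nabla W||\nabla D_0|=E\ssum|\nabla W|(\nabla D_0)_+\le\sqrt6\,E\Big\{\ssum(\nabla D_0)_+^2\Big\}^{1/2}\le C\{a+\cN(D)\}.
\]
Next, $|w|\le1+w\cl_1(w)$ and $|\nabla\{\cl_1(W)D_0\}|\le D_0|\nabla W|+|\nabla D_0|$. Therefore \eqref{eq:parts} gives
\[
E(|W|D_0)\le ED_0+E(\Gamma D_0)+\theta\le4ED+\theta .
\]

\emph{Step 4.} Let $F=\cl_{D_0+2a}(W-t)$, so that $E(WF)\le E(|W|D_0)+2a$. Up to an error of at most $|\nabla D_0|$, $\nabla F$ equals
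\[
\cl_{D_0+2a}(W-t)-\cl_{D_0+2a}(W^{ij}-t).
\]
The product of this difference with $\nabla W$ is nonnegative, and it equals $(\nabla W)^2$ when $|W-t|\le D_0$. By \eqref{eq:parts},
\[
E(WF)\ge E\{\Gamma\,1(|W-t|\le D_0)\}-\theta\ge P(|W-t|\le D_0)-E|\Gamma-1|-\theta .
\]
Together with Step 3, this gives $P(|W-t|\le D)\le C\{a+\cN(D)\}$.
\end{proof}

\section{Proofs for the topped-up estimator}\label{sec:B}

An invertible linear transformation of the covariates does not change the program \eqref{eq:sdp} or the estimators of $\tau$. In this section we therefore assume $V=I$.

\subsection{Preliminary results}

We write $\hat Q$ as a sum over \emph{terms} $\alpha$. Each term has a random indicator $I_\alpha$, a fixed weight $\omega_\alpha$, a fixed vector $u_\alpha$ and a fixed residual $\epsilon_\alpha$.

A coarse stratum has one term for each arm $z$ and each pair $i<j$ in $\cI_h$, with
\[
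I_\alpha=1(Z_i=Z_j=z),\quad \omega_\alpha=\frac2{n_{hz}-1},\quad u_\alpha=\frac{x_i-x_j}{\sqrt2\,p_{hz}},\quad \epsilon_\alpha=\frac{e_i(z)-e_j(z)}{\sqrt2\,p_{hz}} .
\]
In a fine stratum, fix an arm $z$ with $n_{hz}=1$. There $v_h=n_h^2/(n_h-1)\in[n_h,2n_h]$. The stratum has one term for each unit $i$, with
\[
I_\alpha=1(Z_i=z),\quad \omega_\alpha=1,\quad u_\alpha=v_h\tx_i,\quad
\epsilon_\alpha=n_h\Big\{e_i(z)-\frac1{n_h-1}\sum_{j\in\cI_h\setminus\{i\}}e_j(1-z)\Big\}.
\]
For an array $y=(y_\alpha)$, let $\hmu(y)=\sum_\alpha\omega_\alpha I_\alpha y_\alpha$ and $\mu(y)=\sum_\alpha\omega_\alpha E(I_\alpha)y_\alpha$. Then $\hat Q(\bopt+b)=\hmu\{(\epsilon-u^\top b)^2\}$, so \eqref{eq:EQ} yields
\begin{equation}\label{eq:mom}
G=\hmu(uu^\top),\qquad \mu(uu^\top)=I,\qquad \mu(u\epsilon)=0,\qquad \mu(\epsilon^2)=\bar\sigma^2 .
\end{equation}
In a fine stratum, each term has $\mu$-mass $1/n_h\le2/v_h$. In a coarse stratum, $\mu$ spreads mass $n_{hz}$ evenly over the terms of arm $z$. Hence, for any numbers $y_i$, summing over the terms $\alpha=(z,i,j)$ of a coarse stratum gives
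\begin{equation}\label{eq:mass}
\sum_\alpha\omega_\alpha E(I_\alpha)\,p_{h,1-z}^2(y_i+y_j)=\frac2{v_h}\sum_{i\in\cI_h}y_i .
\end{equation}

Let $\phi(t)=\min(t^2,9)$. For $\lambda>0$, define
\[
\Xi_\lambda=\max_{b\in\mathbb R^k}\big[(\mu-\hmu)\{\phi(u^\top b)\}-\lambda|b|^2\big]\ge0 .
\]
This is an offset supremum of the kind studied by \cite{LRS}. We bound it with the following contraction inequality \citep[Lemma 5]{MZ}. Let $\xi_l$ be independent symmetric signs, and suppose that $|\phi_l(b)-\phi_l(b')|\le|\psi_l(b)-\psi_l(b')|$ for all $l,b,b'$. Then, for any function $c$,
\[
E\sup_b\Big\{c(b)+\sum_l\xi_l\phi_l(b)\Big\}\le E\sup_b\Big\{c(b)+\sum_l\xi_l\psi_l(b)\Big\}.
\]

\begin{lemma}\label{lem:emp}
(i) For a fixed vector-valued array $y$, $E|(\hmu-\mu)(y)|^2\le6\mu(|y|^2)$.

(ii) $E\Xi_\lambda\le216k/\lambda$.

(iii) For a fixed array $y\ge0$, $\cN\{\hmu(y)\}\le3\mu(y)$.

(iv) $\cN(\Xi_{1/4})\le Ck$.
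\end{lemma}

\begin{proof}
Split $\hmu=\hmu_0+\hmu_1$ and $\mu=\mu_0+\mu_1$ according to the arm $z$ of each term. For fixed $z$, we use a coupling in the manner of \cite{Hoeffding}. In a coarse stratum, draw $m=\lfloor n_{hz}/2\rfloor$ independent uniform pairs of distinct units, and give each the weight $n_{hz}/m\le3$. Let arm $z$ be a uniform subset of size $n_{hz}$ containing these pairs. By permutation symmetry, the arm is a simple random sample, and given the arm each pair is uniform within it. In a fine stratum with chosen arm $z$, take the term with $I_\alpha=1$ and give it weight one. We obtain independent terms $\alpha_l$ and constants $0<w_l\le3$ such that
\[
\nu_z(y)=\sum_lw_ly_{\alpha_l}\quad\text{satisfies}\quad E\{\nu_z(y)\mid Z\}=\hmu_z(y).
\]

(i) By Jensen's inequality, $E|(\hmu_z-\mu_z)(y)|^2\le\sum_lw_l^2E|y_{\alpha_l}|^2\le3\mu_z(|y|^2)$. Combining the two arms costs a factor of two.

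(ii) Give half of the penalty to each arm. Apply Jensen's inequality, symmetrization, and then contraction, noting that $\phi$ is $6$-Lipschitz:
\begin{align*}
E\Xi_\lambda&\le\sum_z2E\sup_b\Big\{\sum_l\xi_lw_l\phi(u_{\alpha_l}^\top b)-\frac\lambda4|b|^2\Big\}\\
&\le\sum_z\frac{72}\lambda E\Big|\sum_l\xi_lw_lu_{\alpha_l}\Big|^2\le\frac{216}\lambda\mu(|u|^2)=\frac{216k}\lambda .
\end{align*}

(iii) A term involves at most two indicators $Z_i$, and the exchanges involving a given unit have total weight less than one in $\ssum$. Thus
\begin{equation}\label{eq:off}
\ssum(\nabla I_\alpha)_+\le2I_\alpha .
\end{equation}
This gives $\cN(I_\alpha)\le3EI_\alpha$, and (iii) follows by subadditivity.

(iv) Let $b^*=b^*(Z)$ attain $\Xi_{1/4}$. Since $0\le\Xi_{1/4}\le\Xi_{1/8}-|b^*|^2/8$, part (ii) gives $E|b^*|^2\le Ck$. Evaluating the objective at the same $b^*$ after an exchange shows that
\[
(\nabla\Xi_{1/4})_+\le\sum_\alpha\omega_\alpha(I_\alpha^{ij}-I_\alpha)_+\,\phi(u_\alpha^\top b^*).
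\]
One exchange switches on terms of total weight at most four, so the right side is at most $36$. Therefore
\[
\ssum(\nabla\Xi_{1/4})_+^2\le36|b^*|^2B,\qquad B=\sum_\alpha\omega_\alpha|u_\alpha|^2\ssum(I_\alpha^{ij}-I_\alpha)_+ .
\]
By exchangeability and \eqref{eq:off}, $EB\le2\mu(|u|^2)=2k$. The Cauchy--Schwarz inequality gives $E(|b^*|B^{1/2})\le Ck$, and (iv) follows from this and (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:topup}}

\begin{proof}
By Lemma~\ref{lem:emp}(ii), it suffices to prove that, for every assignment,
\begin{equation}\label{eq:dXi}
\sum_id_i\le\Xi_{1/4}.
\end{equation}
We bound the dual of \eqref{eq:sdp} by averaging over a Gaussian direction. \cite{Oliveira} used Gaussian averaging for lower tails of Gram matrices.

For $A\succeq0$, let $t_i=v_i^2\tx_i^\top A\tx_i$ and $f_\alpha=u_\alpha^\top Au_\alpha$. Then $\mu(f)=\tr A$ and $\hmu(f)=\tr(AG)$. The Lagrangian $\frac12\mu(f)-\hmu(f)+\sum_id_i(1-t_i)$ is affine in each of $d$ and $A$, and $d$ ranges over a compact box. By the minimax theorem, the optimal value of \eqref{eq:sdp} is
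\begin{equation}\label{eq:dual}
\sup_{A\succeq0}\Big\{\tfrac12\mu(f)-\hmu(f)-\sum_i\frac2{v_i}(t_i-1)_+\Big\}.
\end{equation}
For a fine term, $f_\alpha=t_i$. For a coarse term, $f_\alpha\le p_{h,1-z}^2(t_i+t_j)$, and so
\[
(f_\alpha-2)_+\le p_{h,1-z}^2\{(t_i-1)_++(t_j-1)_+\}.
\]
By \eqref{eq:mass} and the bound on the mass of fine terms, $\mu\{(f-2)_+\}\le\sum_i2v_i^{-1}(t_i-1)_+$.

Let $\psi(t)=E\phi(t^{1/2}N)$, where $N$ is standard normal. The function $\psi$ is increasing and $\psi(t)\le t$. Since $(y-9)_+\le y^2/36$, we also have $\psi(t)\ge t-t^2/12$. It follows that
\[
\psi(t)\ge\tfrac34\min(t,2)\ge\tfrac34t-(t-2)_+ .
\]
The expression in braces in \eqref{eq:dual} is thus at most $(\mu-\hmu)\{\psi(f)\}-\frac14\tr A$. This is the mean of $(\mu-\hmu)\{\phi(u^\top b)\}-|b|^2/4$ over $b\sim N(0,A)$, so it is at most $\Xi_{1/4}$.
\end{proof}

\subsection{The error of the fitted coefficient}

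Let $M$ attain the minimum in \eqref{eq:eta}. Put $g_i=(v_i\rho_i-M)_+$ and $L=\sum_ig_i^2/v_i$, so that $\Lambda^2=kM^2+L$. Split $\epsilon=\epsilon'+\epsilon''$, where $\epsilon'=\cl_{2M}(\epsilon)$.

For a coarse term, $|\epsilon_\alpha|\le p_{h,1-z}(2M+g_i+g_j)/\sqrt2$, and hence $(\epsilon_\alpha'')^2\le p_{h,1-z}^2(g_i^2+g_j^2)$. For a fine term, $|\epsilon_\alpha''|\le g_i+(n_h-1)^{-1}\sum_{j\in\cI_h\setminus\{i\}}g_j$. A fine stratum therefore contributes at most $4n_h^{-1}\sum_{i\in\cI_h}g_i^2$ to $\mu\{(\epsilon'')^2\}$. Together with \eqref{eq:mass}, this shows that
\begin{equation}\label{eq:tail}
\mu\{(\epsilon'')^2\}\le8L .
\end{equation}
Define
\[
T=(\hmu-\mu)(u\epsilon'),\qquad J=|T|^2+\hmu\{(\epsilon'')^2\}+M^2\Xi_{1/4}+L .
\]
Lemma~\ref{lem:emp}(i) gives $E|T|^2\le24kM^2$, and $T$ has degree at most two in $Z$. By Lemma~\ref{lem:poly}, Lemma~\ref{lem:emp}(iii)--(iv) and \eqref{eq:tail},
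\begin{equation}\label{eq:J}
\cN(J)\le C\Lambda^2 .
\end{equation}

\begin{lemma}\label{lem:coef}
Let $d$ be either the solution of \eqref{eq:sdp} or zero, and let $\bopt+\delta$ minimize \eqref{eq:loss}. Put $G^+=G+\sum_id_iv_i^2\tx_i\tx_i^\top$. If $G^+\succeq\kappa I$ with $0<\kappa\le1$, then
\[
|\delta|^2\le C\kappa^{-2}J,\qquad |\hat Q(\bopt+\delta)-\hat Q(\bopt)|\le C\kappa^{-1}J .
\]
\end{lemma}

\begin{proof}
Let $r_i=v_i(\tilde Y_i-\tx_i^\top\bopt)$. This is $v_i$ times the deviation of $e_i(Z_i)$ from its stratum mean, so $|r_i|\le2M+g_i+\bar g_h$. By \eqref{eq:dXi} and $d_i\le2/v_i$,
\begin{equation}\label{eq:dr}
\sum_id_ir_i^2\le12M^2\Xi_{1/4}+12L\le12J .
\end{equation}
Let $\Delta^2=\delta^\top G^+\delta\ge\kappa|\delta|^2$. The normal equations give
\begin{equation}\label{eq:normal}
\Delta^2=\delta^\top\hmu(u\epsilon)+\sum_id_ir_iv_i\tx_i^\top\delta .
\end{equation}
By \eqref{eq:mom}, $\hmu(u\epsilon)=T+\hmu(u\epsilon'')-\mu(u\epsilon'')$. The Cauchy--Schwarz inequality for $\hmu$ and for $\mu$ yields
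\[
|\delta^\top\hmu(u\epsilon)|\le|\delta||T|+\Delta\big[\hmu\{(\epsilon'')^2\}\big]^{1/2}+|\delta|(8L)^{1/2}\le C\Delta(J/\kappa)^{1/2}.
\]
By \eqref{eq:dr}, the last sum in \eqref{eq:normal} is at most $\Delta(12J)^{1/2}$. Hence $\Delta^2\le CJ/\kappa$. This proves the first bound and gives $|\delta^\top\hmu(u\epsilon)|\le CJ/\kappa$. The second bound follows from
\[
-2\delta^\top\hmu(u\epsilon)\le\hat Q(\bopt+\delta)-\hat Q(\bopt)\le\sum_id_ir_i^2 .
\]
Here the left inequality is convexity of $\hat Q$, and the right one holds because $\bopt+\delta$ minimizes \eqref{eq:loss}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:lind}}

\begin{proof}
Let $\delta=\btop-\bopt$ and $\zeta=n\htau_x$. Then $E|\zeta|^2=k$ and $n\{\ttop-\htau(\bopt)\}=-\zeta^\top\delta$. Lemma~\ref{lem:coef} with $\kappa=1/2$ and \eqref{eq:J} give $E|\delta|^2\le C\Lambda^2$. Hence $E|\zeta^\top\delta|\le Ck^{1/2}\Lambda=C\eta\sigma$. This proves the two moment bounds.

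For the bound on $\cK$ we may assume $\eta\le1/4$. Let $m_i=p_{h0}e_i(1)+p_{h1}e_i(0)$, so that $|m_i|\le\rho_i$. Then
\[
\frac n\sigma\{\htau(\bopt)-\tau\}=\sum_h\sum_{i\in\cI_h}(Z_i-p_{h1})\frac{v_im_i}\sigma=W'+W'',
\]
where $W'$ is the linear statistic with coefficients $\cl_M(v_im_i)/\sigma$. The coefficients of $W''$ are at most $g_i/\sigma$ in absolute value, so \eqref{eq:linvar} gives $\var(W'')\le2L/\sigma^2\le2\eta^2$. The standard deviation $s$ of $W'$ therefore satisfies $|s-1|\le\sqrt2\,\eta<1/2$. Thus $W=W'/s$ has variance one, and its coefficients are bounded by $2M/\sigma\le2\eta$.

Since $|\zeta^\top\delta|/\sigma\le C|\zeta|J^{1/2}/\sigma\le C\eta(|\zeta|^2/k+J/\Lambda^2)$, we obtain
\begin{equation}\label{eq:D}
\Big|\frac n\sigma(\ttop-\tau)-W\Big|\le D:=|(s-1)W+W''|+C\eta\Big(\frac{|\zeta|^2}k+\frac J{\Lambda^2}\Big).
\end{equation}
By Lemma~\ref{lem:poly} and \eqref{eq:J}, $\cN(D)\le C\eta$. Lemma~\ref{lem:BE} now proves the theorem.

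For the corollary, take $M=\varepsilon\sigma$ in \eqref{eq:eta}. Then \eqref{eq:lind} gives $\eta^2\le k^2\varepsilon^2+o(1)$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}

\begin{proof}
Write $\epsilon^2=(\epsilon')^2+y$, where $0\le y\le2|\epsilon||\epsilon''|$. By \eqref{eq:mom} and \eqref{eq:tail}, $\mu(y)\le2\bar\sigma(8L)^{1/2}$. Let $U=(\hmu-\mu)\{(\epsilon')^2\}$. Lemma~\ref{lem:emp}(i) gives $EU^2\le24M^2\bar\sigma^2$. Since $\hat Q(\bopt)=\hmu(\epsilon^2)$, Lemma~\ref{lem:coef} implies
\[
|\hat\sigma^2/\bar\sigma^2-1|\le D_1:=\bar\sigma^{-2}\{|U|+\hmu(y)+\mu(y)+CJ\}.
\]
For $\eta\le1$, Lemma~\ref{lem:poly}, Lemma~\ref{lem:emp}(iii) and \eqref{eq:J} give
\[
\cN(D_1)\le C(\Lambda/\bar\sigma+\Lambda^2/\bar\sigma^2)\le C\eta .
\]
This proves the first claim.

For the second, we may assume $\eta\le1/4$. We have $\hat\sigma/\sigma\ge\hat\sigma/\bar\sigma\ge1-D_1$. With $W$ and $D$ from \eqref{eq:D},
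\[
P\{\pm n(\ttop-\tau)>q\hat\sigma\}\le P(\pm W+D+qD_1>q).
\]
Apply Lemma~\ref{lem:BE} to $\pm W$, using $\cN(D+qD_1)\le C(1+q)\eta$.
\end{proof}

\section{Proofs for the lower bound and the original estimators}\label{sec:C}

\subsection{Proof of Theorem~\ref{thm:lower}}

The proof uses the fact that the effect on a unit of high leverage is confounded with its regression coefficient. \cite{CF} make a related observation for pairs.

\begin{proof}
Let $x_i$ be the $i$th coordinate vector for $i\le k$, and let $x_i=0$ otherwise. Set $s_i=0$ for $i\le k$. For $i>k$, choose $s_i\in\{-1,0,1\}$ with sum zero and at most one zero. For $b\in\mathbb R^k$ and $\theta\in\{-1,1\}$, define
\[
Y_i(z)=x_i^\top b+s_i+(2z-1)\theta\,1(i\le k).
\]
Then $\tau=2k\theta/n$ and $\{Y_i(1)+Y_i(0)\}/2=x_i^\top b+s_i$. Since $s$ is centered and orthogonal to the covariates,
\[
\bopt=b,\qquad \sigma^2=\frac{4n}{n-1}\sum_is_i^2\in[n,4n].
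\]
With $c_1=0$ we have $\rho_i\le1$, and \eqref{eq:simple} gives $\eta\le4k/\sqrt n$.

Let $\varepsilon=\sup\cK(\tilde\tau)$. For every $b$,
\[
P_{b,-1}(\tilde\tau\le0)-P_{b,1}(\tilde\tau\le0)\ge2\Phi(2k/\sigma)-1-2\varepsilon .
\]
Average over $b$ uniform on $[-B,B]^k$. Given $Z$, changing $\theta$ shifts each of the first $k$ observed outcomes by $\pm2$ and leaves the others fixed. The two mixture distributions of the data thus have total variation distance at most $k/B$. Letting $B\to\infty$ gives $\varepsilon\ge\Phi(k/\sqrt n)-1/2$. The claim follows because $\Phi$ is concave on $[0,\infty)$ and $\Phi(1)-1/2>1/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tom}}

\begin{proof}
Assume $V=I$. With coarse strata, arm-specific constants in \eqref{eq:res} cancel from $\epsilon_\alpha$ and from the representation of $\htau(\bopt)-\tau$. When $d=0$, the $r_i$ play no role in Lemma~\ref{lem:coef}. On the event $G\succeq\kappa I$, the bound \eqref{eq:D} therefore holds for $\ttom$, with $\eta^\circ$ in place of $\eta$ and $D/\kappa$ in place of $D$. Set the remainder to zero outside this event and apply Lemma~\ref{lem:BE}. This gives
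\begin{equation}\label{eq:gen}
\cK(\ttom)\le C\eta^\circ/\kappa+P(G\not\succeq\kappa I),\qquad0<\kappa\le1 .
\end{equation}

(i) Every term has $|u_\alpha|^2\le2\ell$. Lemma~\ref{lem:emp}(i), applied with the Frobenius norm, gives $E\|G-I\|_F^2\le6\mu(|u|^4)\le12k\ell$. Hence $G\succeq I/2$ except with probability $48k\ell$, and on that event $\ttop=\ttom$. Now use \eqref{eq:gen} with $\kappa=1/2$.

(ii) The weights $n^2/\{n_z(n_z-1)\}$ exceed one, so $G$ dominates the pooled within-arm sum of squares of the covariates. Subtracting the between-arm sum of squares from the total gives
\[
G\succeq\frac{(n-1)I-\zeta\zeta^\top}{nv},\qquad \zeta=n\htau_x .
\]
As $n\ge4$, we have $G\succeq I/(4v)$ whenever $|\zeta|^2\le n/2$. By Markov's inequality and \eqref{eq:gen}, $\cK(\ttom)\le Cv\eta^\circ+2k/n$. Finally, with $M$, $L$ and $\Lambda$ computed from the arm-specific constants, \eqref{eq:linvar} gives $\sigma^2\le4nM^2/v+4L\le n\Lambda^2$. Thus $\eta^\circ\ge(k/n)^{1/2}\ge k/n$, and the term $2k/n$ can be absorbed.
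\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}

\begin{proof}
For (i) and (ii), choose $m=o(n)$ with $n-m$ even, and signs $s_{m+1},\ldots,s_n$ with sum zero. Set $Y_i(0)=0$ and
\[
(x_i,Y_i(1))=\begin{cases}(1,1),&i\le m,\\ (ms_i/n,\,-s_i),&i>m.\end{cases}
\]
Both $x_i$ and $Y_i(1)$ have mean $m/n$, and $\sum_ix_iY_i(1)=m^2/n$. Hence $\bopt=0$, $\tau=m/n$ and $\sigma^2\sim n(1-p)/p$. Let $\mathcal A$ be the event that none of the first $m$ units is treated.

(i) Take $n$ even and $m=2$, so that $P(\mathcal A)\to1/4$. On $\mathcal A$, the treated units include both signs and lie on the line $y=-nx/m$. The fitted treated outcome at the covariate mean is $-1$, and the fitted control outcome is $0$. Lin's estimator thus equals $-1$ on $\mathcal A$, while $\tau\to0$.

(ii) Take $m\in[1/p,1/p+2)$. Then $m/n\to0$ and $P(\mathcal A)=\prod_{j=0}^{m-1}\{1-n_1/(n-j)\}\to e^{-1}$. Conditionally on $\mathcal A$, the treated signs have mean $o_P(1)$ and sample variance $1+o_P(1)$. The control covariates have sum $m\{1+o(1)\}$ and centered sum of squares $m\{1+o(1)\}$. Therefore, up to factors $1+o_P(1)$,
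\[
G=\frac1{np^3}+\frac1p,\qquad G\hat\beta=-\frac1{p^2},\qquad \htau_x=-\frac1{np}.
\]
It follows that, on $\mathcal A$,
\[
\ttom-\htau(0)=-\hat\beta\htau_x=-\frac{1+o_P(1)}{1+np^2}.
\]
The variable $n\{\htau(0)-\tau\}/\sigma$ has mean zero and variance one, and $n/\sigma\sim(np)^{1/2}$. Since $np\to\infty$ and $np^3\to0$, we have $(np)^{1/2}/(1+np^2)\to\infty$. Thus $n(\ttom-\tau)/\sigma\to-\infty$ in probability given $\mathcal A$, and $\liminf\cK(\ttom)\ge e^{-1}$. If $n_1=O(n^{1/2})$, then $np^2$ is bounded and $\ttom$ is inconsistent.

(iii) Let $s=(1,1,-1,-1)$ and $Y(1)=Y(0)=Y$. In the first stratum, set $x=Y=s$. In each of the other $H-1$ strata, set $x=s/(H-1)$ and $Y=-s$. Then $\bopt=0$, $\tau=0$ and $\sigma^2=16n/3$. With probability $1/3-3^{-H}$, the vector $s$ is constant within each arm of the first stratum, but this fails in some other stratum. On that event $\hat\beta=-(H-1)$. The adjusted outcomes are then $Hs$ in the first stratum and zero elsewhere, so $|\ttom|=2$.
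\end{proof}

\end{document}
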